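# The Cost of Feasible Inner Estimates in Projection-Free Stochastic Multi-Level Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction methods for multi-level optimization evaluate each layer at a signed combination of sampled outputs of the layer below. Such a point may lie outside the domain of the layer, and the usual repair is a projection. We determine the cost of being projection-free at every level. Each layer can be evaluated only on a convex domain, which is either unknown or accessible through linear minimization. For the Frank-Wolfe gap, the optimal number of oracle calls is $\Theta(\epsilon^{-3.5})$. This improves the $\mathcal O(\epsilon^{-4})$ rate of existing methods with feasible estimates, and shows that the $\mathcal O(\epsilon^{-3})$ rate available with projections is unattainable. For the gradient mapping, we prove a tight $\Omega(\epsilon^{-2})$ bound, so with unknown domains variance reduction gains nothing over mini-batching. Both lower bounds hold for all randomized algorithms, with two levels and a decision set of constant diameter.

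## 1 Introduction

We study the problem
$$
\min_{x\in\mathcal X}F(x)=f_K\circ\cdots\circ f_1(x), \tag{1}
$$
where $\mathcal X$ is compact and convex and $F$ may be non-convex. A stochastic first-order oracle (SFO) returns unbiased samples $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$. A linear minimization oracle (LMO) minimizes linear functions over $\mathcal X$. Stationarity is measured by the Frank-Wolfe gap or, for a fixed $\beta>0$, by the gradient mapping:
$$
\mathcal F(x)=\max_{z\in\mathcal X}\langle x-z,\nabla F(x)\rangle,\qquad
\mathcal G(x)=\beta^2\big\|x-\Pi_{\mathcal X}\big(x-\nabla F(x)/\beta\big)\big\|^2 .
$$

The PMVR methods of Jiang et al. (2024) reach $\mathbb E\mathcal F\le\epsilon$ with $\mathcal O(\epsilon^{-3})$ SFO calls and $\mathbb E\mathcal G\le\epsilon$ with $\mathcal O(\epsilon^{-1.5})$ SFO calls. Their decision variable stays feasible because it is updated by convex combinations. Their inner value estimates, however, use the STORM recursion (Cutkosky & Orabona, 2019), which gives some samples a negative weight. The next layer is thus evaluated at points that may lie outside the convex hull of everything the previous layer can output.

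This matters whenever a layer has a domain. The mean-deviation portfolio problem of Jiang et al. (2024) takes the square root of a tracked variance, and the tracker can be negative although every sample is nonnegative. Clipping repairs a scalar. For positive semidefinite matrices, the same repair is an eigendecomposition, which projection-free methods are meant to avoid. If the next layer is a simulator that accepts mixtures of sampled scenarios, we may have no description of its domain at all. This leads to our question:

*Do the variance-reduced rates survive when the inner estimates must also stay feasible without projections?*

We show that they do not, and we identify the rates that replace them. Below, an *inner LMO* (ILMO) is an LMO for the domain of one of the layers $f_2,\dots,f_K$. Our contributions are as follows.

1. For the Frank-Wolfe gap, we give a method that needs no knowledge of the inner domains and uses $\mathcal O(\epsilon^{-3.5})$ SFO calls for every fixed $K$ (Theorem 1). A variant uses $\mathcal O(\epsilon^{-3})$ SFO calls and $\mathcal O(\epsilon^{-3.5})$ ILMO calls (Theorem 2).
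2. We prove that every randomized algorithm needs $\Omega(\epsilon^{-3.5})$ SFO and ILMO calls in total (Theorem 3). Hence two levels are polynomially harder than one in this setting.
3. For the gradient mapping, we prove an $\Omega(\epsilon^{-2})$ lower bound on the same total (Theorem 4), and show that it is attained (Theorem 5).

**Table 1.** Complexities for the Frank-Wolfe gap (FG) and the gradient mapping (GM). Every listed method makes $\mathcal O(\epsilon^{-2})$ LMO calls on $\mathcal X$.

| Result | Criterion | Feasible inner queries | Oracle calls |
|---|---|---|---|
| PMVR (Jiang et al., 2024) | FG | no | $\mathcal O(\epsilon^{-3})$ SFO |
| PMM-v1 (Jiang et al., 2026a) | FG | yes | $\mathcal O(\epsilon^{-4})$ SFO |
| **Theorem 1** | FG | yes | $\mathcal O(\epsilon^{-3.5})$ SFO |
| **Theorem 2** | FG | yes | $\mathcal O(\epsilon^{-3})$ SFO, $\mathcal O(\epsilon^{-3.5})$ ILMO |
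| **Theorem 3** | FG | required | $\Omega(\epsilon^{-3.5})$ SFO + ILMO |
| PMVR-v2 (Jiang et al., 2024) | GM | no | $\mathcal O(\epsilon^{-1.5})$ SFO |
| PMM-v2 (Jiang et al., 2026a) | GM | yes | $\mathcal O(\epsilon^{-2})$ SFO |
| **Theorem 4** | GM | required | $\Omega(\epsilon^{-2})$ SFO + ILMO |
| **Theorem 5** | GM | yes | $\mathcal O(\epsilon^{-1.5})$ SFO, $\mathcal O(\epsilon^{-2})$ ILMO |

## 2 Related Work

### 2.1 Stochastic Multi-Level Compositional Optimization

Wang et al. (2017) tracked inner values by moving averages, and reduced their bias by sampling at extrapolated points. Yang et al. (2019) extended this scheme to $K$ levels, with an exponent that grows with $K$. Under average smoothness, Zhang & Xiao (2021) and Jiang et al. (2022) obtained $\mathcal O(\epsilon^{-3})$ through signed corrections. Without average smoothness, mini-batch moving averages give $\mathcal O(\epsilon^{-4})$ (Jiang et al., 2026b).

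When applied to gradients, extrapolation is known as implicit gradient transport (Arnold et al., 2019). It gives $\mathcal O(\epsilon^{-3.5})$ for single-level objectives with Lipschitz Hessians (Cutkosky & Mehta, 2020), and Jang & Lee (2026) extend it to LMO-based methods. Theorem 1 uses the same balance of bias and variance.

### 2.2 Projection-Free Algorithms and Lower Bounds

For one level, variance-reduced Frank-Wolfe methods reach gap $\epsilon$ with $\mathcal O(\epsilon^{-3})$ samples (Yurtsever et al., 2019). Compositional versions were developed by Akhtar et al. (2021), Xiao et al. (2022) and Jiang et al. (2024, 2026a). These works concern the constraint on the decision variable. The PMM methods of Jiang et al. (2026a) also keep their inner estimates feasible, because they use only averages. Their rates are the best that we know of with this property.

Our lower bounds use three earlier ideas. Carmon et al. (2020) reveal a non-convex function one coordinate at a time. Arjevani et al. (2023) hide the next coordinate behind a smooth gate. Jaggi (2013) and Lan (2013) use the fact that a sparse point of a simplex has large norm. In online learning, Aggarwal (2026) also shows that feasibility confines an algorithm to a hull of oracle replies; our Lemma 5 plays a similar role. These earlier bounds do not yield ours, since the problem is strictly easier once the layers can be evaluated everywhere.

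## 3 The Proposed Methods and Their Optimality

We first state the model and then treat the two criteria in turn.

### 3.1 Assumptions

We use the regularity conditions of Jiang et al. (2024), imposed only on the domains of the layers.

**Assumption 1** (Domains). There are closed convex sets $\mathcal U_0=\mathcal X,\mathcal U_1,\dots,\mathcal U_{K-1}$ such that $f_i(p;\xi)\in\mathcal U_i$ for all $p\in\mathcal U_{i-1}$, all $\xi$ and all $i<K$. The diameter of $\mathcal X$ is at most $D$. When ILMOs are available, the same bound holds for every $\mathcal U_i$.

**Assumption 2** (Smoothness). On $\mathcal U_{i-1}$, the Jacobian $\nabla f_i$ has norm at most $L_f$ and is $L_J$-Lipschitz.

**Assumption 3** (Bounded variance). On $\mathcal U_{i-1}$, the sampled values and Jacobians are unbiased, with variances at most $\sigma^2$ and $\sigma_J^2$. Distinct draws are independent.

**Assumption 4** (Average smoothness). For $p,p'\in\mathcal U_{i-1}$,
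$$
\mathbb E\|f_i(p;\xi)-f_i(p';\xi)\|^2\le\mathcal L_f^2\|p-p'\|^2,\qquad
\mathbb E\|\nabla f_i(p;\xi)-\nabla f_i(p';\xi)\|^2\le\mathcal L_J^2\|p-p'\|^2 .
$$

**Oracles.** An SFO call specifies a level $i$, a point $p$, and a fresh or previously drawn sample $\xi$. It returns $(f_i(p;\xi),\nabla f_i(p;\xi))$ if $p\in\mathcal U_{i-1}$, and "undefined" otherwise. An ILMO call returns a minimizer of a given linear function over some $\mathcal U_i$ with $i\ge1$. The algorithm has no other access to these sets, and it must output a point of $\mathcal X$.

The notation $\mathcal O(\cdot)$ hides $K$, $\beta$ and the constants above, but no dimension. We write $\Phi_i=f_i\circ\cdots\circ f_1$, with $\Phi_0$ the identity.

### 3.2 Results for Frank-Wolfe Gap

Our methods have two building blocks. A *forward pass* from $w^0\in\mathcal X$ with batch size $B$ sets $w^i$ to the average of $B$ fresh samples $f_i(w^{i-1};\xi)$, for $i=1,\dots,K-1$. By convexity, $w^i\in\mathcal U_i$.

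The *STORM estimate* of a stochastic map $g$ along points $p_1,p_2,\dots$ starts from the average $a_1$ of $\lceil\delta^{-2}\rceil$ samples at $p_1$. It continues with
$$
a_{t+1}=\bar g(p_{t+1})+(1-\delta)\big(a_t-\bar g(p_t)\big), \tag{2}
$$
where both averages $\bar g$ use the same fresh batch of size $b$. Following PMVR, we apply it to the chain-rule product
$$
G(\mathbf u;\xi)=\prod_{i=1}^K\nabla f_i(u^{i-1};\xi^i),\qquad \mathbf u=(u^0,\dots,u^{K-1}).
$$
Negative weights are harmless here, because the gradient estimate is never passed to a layer.

For the inner values, we write a Frank-Wolfe step of size $\alpha^2$ as an average, with weight $\alpha$, of the current point and a step of size $\alpha$. The longer step is still in $\mathcal X$. We send it through a forward pass, and then take the same average at every level.

**Algorithm 1** (Feasible multi-level variance reduction)

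*Input:* $x_1\in\mathcal X$ and $\alpha\in(0,1]$. Set $\delta=\alpha^2$, $b=\lceil\alpha^{-2}\rceil$, $B=\lceil\alpha^{-3}\rceil$ and $T=\lceil\alpha^{-4}\rceil$. Obtain $\mathbf u_1$ by a forward pass from $x_1$ with batch size $T$.

For $t=1,\dots,T$:

1. Let $v_t$ be the STORM estimate of $G$ along $\mathbf u_1,\dots,\mathbf u_t$.
2. Compute $z_t\in\arg\min_{z\in\mathcal X}\langle z,v_t\rangle$ and set $w_t^0=x_t+\alpha(z_t-x_t)$.
3. Obtain $w_t^1,\dots,w_t^{K-1}$ by a forward pass from $w_t^0$ with batch size $B$.
4. Set $u_{t+1}^i=(1-\alpha)u_t^i+\alpha w_t^i$ for $0\le i<K$, and $x_{t+1}=u_{t+1}^0$.

*Return* $x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

**Theorem 1.** Under Assumptions 1–4, for a suitable $\alpha=\Theta(\sqrt\epsilon)$, Algorithm 1 queries every layer inside its domain and ensures $\mathbb E\mathcal F(x_\tau)\le\epsilon$. It makes $\mathcal O(\epsilon^{-3.5})$ SFO calls, $\mathcal O(\epsilon^{-2})$ LMO calls and no ILMO calls.

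**Remark:** Yang et al. (2019) extrapolate at every level, which can leave the inner domains. Algorithm 1 extrapolates only the decision variable, and its exponent does not depend on $K$.

With ILMOs, the extra samples can be traded for linear minimizations. Projecting each STORM estimate to accuracy $\epsilon$ by Frank-Wolfe would cost $\mathcal O(\epsilon^{-4})$ calls overall. We instead project the look-ahead values coarsely and carry the error to the next iteration, as in error feedback (Seide et al., 2014).

**Algorithm 2** (Variant with inner LMOs)

Let $a_t^i$ be the STORM estimate of $f_i$ along $u_1^{i-1},\dots,u_t^{i-1}$, and set $r_1^i=0$. Replace Step 3 of Algorithm 1 by the following steps, for $i=1,\dots,K-1$:

1. With one fresh batch of size $b$, set $\hat w_t^i=a_t^i+\bar f_i(w_t^{i-1})-\bar f_i(u_t^{i-1})$.
2. Obtain $w_t^i$ by $B$ Frank-Wolfe steps on $\min_{w\in\mathcal U_i}\|w-\hat w_t^i+r_t^i\|^2$, started at $u_t^i$.
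3. Set $\tilde r=w_t^i-\hat w_t^i+r_t^i$ and $r_{t+1}^i=\tilde r/\max\{1,\|\tilde r\|/\alpha\}$.

**Theorem 2.** Under Assumptions 1–4, for a suitable $\alpha=\Theta(\sqrt\epsilon)$, Algorithm 2 queries every layer inside its domain and ensures $\mathbb E\mathcal F(x_\tau)\le\epsilon$. It makes $\mathcal O(\epsilon^{-3})$ SFO calls, $\mathcal O(\epsilon^{-2})$ LMO calls and $\mathcal O(\epsilon^{-3.5})$ ILMO calls.

The next theorem shows that both methods are optimal in their total number of calls.

**Theorem 3** (Lower bound). There are absolute constants $c_0,C_0>0$ with the following property for all sufficiently small $\epsilon$. For every randomized algorithm that makes at most $c_0\epsilon^{-3.5}$ SFO and ILMO calls in total, there is a two-level instance on which its output $x$ has $\mathbb E\mathcal F(x)>\epsilon$. The instance has a deterministic outer layer and satisfies Assumptions 1–4 with all constants at most $C_0$. This holds even if the algorithm knows $\mathcal X$ completely.

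**Remark:** The algorithm may query any point and may continue after an "undefined" reply. Appending scalar identity layers extends the bound to every $K\ge2$. With projections onto the inner domains, $\mathcal O(\epsilon^{-3})$ calls suffice in total (Appendix A). The factor $\epsilon^{-1/2}$ is therefore the price of losing those projections.

The proof hides order $\epsilon^{-2}$ descent directions, which must be found in sequence. Revealing one requires an average of order $\epsilon^{-2}$ inner values, taken within distance $\mathcal O(\sqrt\epsilon)$ of the current point. A two-dimensional "clock" forces this point to move around a circle as the search proceeds. As a result, each inner value helps with only $\mathcal O(\epsilon^{-1/2})$ directions, although $\mathcal X$ has constant diameter.

### 3.3 Results for Gradient Mapping

A short Frank-Wolfe step can always be lengthened inside $\mathcal X$, but a projected gradient step may already end on the boundary. Looking ahead is then unavailable, and no other technique can replace it.

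**Theorem 4** (Lower bound). Fix $\beta>0$. Theorem 3 remains true with $\mathcal G$ in place of $\mathcal F$ and $c_\beta\epsilon^{-2}$ in place of $c_0\epsilon^{-3.5}$. Here $c_\beta>0$ and the threshold on $\epsilon$ depend only on $\beta$.

**Remark:** Jiang et al. (2024) improved the $\mathcal O(\epsilon^{-2})$ SFO complexity of Xiao et al. (2022) to $\mathcal O(\epsilon^{-1.5})$. Without access to the inner domains, this improvement is impossible, even though average smoothness holds.

The matching upper bounds are simple modifications of PMVR-v2.

**Theorem 5.** Under Assumptions 1–4, one can ensure $\mathbb E\mathcal G(x_\tau)\le\epsilon$ with all queries inside the domains, using $\mathcal O(\epsilon^{-2})$ LMO calls and either

- (i) $\mathcal O(\epsilon^{-2})$ SFO calls and no ILMO calls, or
- (ii) $\mathcal O(\epsilon^{-1.5})$ SFO calls and $\mathcal O(\epsilon^{-2})$ ILMO calls.

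**Remark:** Part (i) is the known rate of PMM-v2 (Jiang et al., 2026a), included for completeness.

## 4 Conclusion

When inner estimates must remain feasible without projections, the optimal number of oracle calls is $\Theta(\epsilon^{-3.5})$ for the Frank-Wolfe gap and $\Theta(\epsilon^{-2})$ for the gradient mapping. The lower bounds concern dimension-free guarantees, layers with Lipschitz Jacobians, and exact domains. We leave open how the rates change when the layers can be evaluated within a prescribed distance of their domains.

## A Auxiliary Lemmas

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. All $\mathcal O(\cdot)$ bounds are uniform in $t$. Since $\mathcal U_i$ is closed and convex, the mean map $f_i$ sends $\mathcal U_{i-1}$ into $\mathcal U_i$. Hence each $\Phi_i$ is Lipschitz on $\mathcal X$ with a Lipschitz Jacobian. Let $L_F$ be a Lipschitz constant of $\nabla F$, and note that $F$ varies by at most $L_f^KD$ on $\mathcal X$.

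We use two standard facts. First, if $g$ and its Jacobian are Lipschitz on a convex set, expanding around $p$ gives
$$
\big\|(1-\alpha)g(p)+\alpha g(p')-g\big((1-\alpha)p+\alpha p'\big)\big\|
=\mathcal O\big(\alpha\min\{\ell,\ell^2\}\big),\qquad \ell=\|p'-p\|. \tag{3}
$$
Second, on a convex $L$-smooth function over a set of diameter $D$, $B$ Frank-Wolfe steps with step sizes $2/(k+2)$ leave an error of at most $2LD^2/(B+2)$ (Jaggi, 2013, Theorem 1). For a squared distance, this is at most $4D^2/B$.

**Lemma 1.** Suppose $g(\cdot;\xi)$ is unbiased for $g$, has variance at most $C$, and satisfies $\mathbb E\|g(p;\xi)-g(p';\xi)\|^2\le C\|p-p'\|^2$. If each $p_t$ is chosen before its batch is drawn, the error $e_t=a_t-g(p_t)$ of (2) satisfies $\mathbb E\|e_1\|^2\le C\delta^2$ and
$$
\mathbb E\|e_{t+1}\|^2\le(1-\delta)\mathbb E\|e_t\|^2+\frac{2C}{b}\big(\delta^2+\mathbb E\|p_{t+1}-p_t\|^2\big). \tag{4}
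$$
In particular, if $b\ge1/\delta$ and $\|p_{t+1}-p_t\|_{L^2}=\mathcal O(\delta)$, then $\|e_t\|_{L^2}=\mathcal O(\delta)$.

*Proof.* With $\nu=\bar g-g$,
$$
e_{t+1}=(1-\delta)e_t+\delta\nu(p_t)+\big(\nu(p_{t+1})-\nu(p_t)\big).
$$
The last two terms are conditionally centered. Their conditional second moments are at most $C\delta^2/b$ and $C\|p_{t+1}-p_t\|^2/b$. This gives (4), and unrolling (4) gives the last claim. ∎

The product $G$ satisfies these hypotheses with $C=\mathcal O(1)$. Indeed, its factors are independent with second moments at most $(L_f+\sigma_J)^2$, and its arguments can be changed one at a time. Changing one argument at a time also shows that its mean satisfies
$$
\|G(\mathbf u)-\nabla F(u^0)\|=\mathcal O\Big(\sum_{i=1}^{K-1}\|u^i-\Phi_i(u^0)\|\Big). \tag{5}
$$
By the triangle inequality, we further have
$$
\|u_{t+1}^i-u_t^i\|\le\|u_{t+1}^i-\Phi_i(x_{t+1})\|+\|u_t^i-\Phi_i(x_t)\|+L_f^i\|x_{t+1}-x_t\|. \tag{6}
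$$

**Lemma 2.** Let $v_t$ and $z_t$ be as in Algorithm 1, with $x_{t+1}=x_t+\delta(z_t-x_t)$. If $\|u_t^i-\Phi_i(x_t)\|_{L^2}=\mathcal O(\delta)$ for all $i$, then $\mathbb E\mathcal F(x_\tau)=\mathcal O(\delta)$.

*Proof.* By (6), Lemma 1 and (5), $\|v_t-\nabla F(x_t)\|_{L^2}=\mathcal O(\delta)$. Smoothness and the choice of $z_t$ give
$$
F(x_{t+1})\le F(x_t)-\delta\mathcal F(x_t)+\delta D\|v_t-\nabla F(x_t)\|+\tfrac12L_F\delta^2D^2 .
$$
Sum over $t$, take expectations, and use $T\ge\delta^{-2}$. ∎

**The case of exact projections.** If projections onto the inner domains were available, we could take $u_t^i=\Pi_{\mathcal U_i}(a_t^i)$, where $a_t^i$ is the STORM estimate of $f_i$ along $(u_t^{i-1})$. Projection does not increase the distance to $f_i(u_t^{i-1})$. Induction on $i$, using Lemma 1 and (6), verifies the hypothesis of Lemma 2. The cost is $\mathcal O(\epsilon^{-3})$ SFO calls and $\mathcal O(\epsilon^{-2})$ projections and LMO calls.

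## B Proofs of the Frank-Wolfe Upper Bounds (Theorems 1 and 2)

In both algorithms, $u_t^i$ and $w_t^i$ are convex combinations of points of $\mathcal U_i$, so every query is feasible. Moreover, $x_{t+1}=x_t+\alpha^2(z_t-x_t)$. The oracle counts follow from $Tb=\mathcal O(\alpha^{-6})$ and $TB=\mathcal O(\alpha^{-7})$. By Lemma 2, it remains to prove
$$
\|u_t^i-\Phi_i(x_t)\|_{L^2}=\mathcal O(\alpha^2). \tag{7}
$$

### B.1 Proof of Theorem 1

Consider a forward pass from a fixed $w^0$, and put $d^i=w^i-\Phi_i(w^0)$. Conditioning on $w^{i-1}$, and expanding $f_i$ around $\Phi_{i-1}(w^0)$, gives
$$
\mathbb E\|d^i\|^2\le L_f^2\,\mathbb E\|d^{i-1}\|^2+\frac{\sigma^2}{B},\qquad
\|\mathbb Ed^i\|\le L_f\|\mathbb Ed^{i-1}\|+\frac{L_J}{2}\mathbb E\|d^{i-1}\|^2 .
$$
Since $d^0=0$, both quantities are $\mathcal O(1/B)=\mathcal O(\alpha^3)$.

Let $e_t=u_t^i-\Phi_i(x_t)$. Apply (3) to $\Phi_i$, using $\|w_t^0-x_t\|\le\alpha D$. We obtain
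$$
e_{t+1}=(1-\alpha)e_t+\alpha M_t+H_t,
$$
where $M_t$ is a martingale difference with $\mathbb E\|M_t\|^2=\mathcal O(\alpha^3)$. The term $H_t$ collects the bias of the forward pass and the remainder in (3), so $\|H_t\|=\mathcal O(\alpha^3)$.

Now unroll the recursion. The initial error has $L^2$ norm $\mathcal O(T^{-1/2})=\mathcal O(\alpha^2)$. The terms $H_t$ contribute $\mathcal O(\alpha^2)$. The martingale part has second moment at most
$$
\sum_{k\ge0}\alpha^2(1-\alpha)^{2k}\,\mathcal O(\alpha^3)=\mathcal O(\alpha^4).
$$
This proves (7). ∎

### B.2 Proof of Theorem 2

We prove by induction on $i$ that (7) holds and that
$$
\|w_t^i-u_t^i\|\le C_i\alpha+R_t^i,\qquad \|R_t^i\|_{L^2}=\mathcal O(\alpha^2), \tag{8}
$$
for a constant $C_i$ and nonnegative random variables $R_t^i$. For $i=0$, take $C_0=D$ and $R_t^0=0$. Assume both claims at level $i-1$, and write $\ell_t=\|w_t^{i-1}-u_t^{i-1}\|$.

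*Accuracy of the target.* The increments of $u_t^{i-1}$ have norm $\alpha\ell_t$, and $\|\ell_t\|_{L^2}=\mathcal O(\alpha)$. Lemma 1 therefore gives $\|a_t^i-f_i(u_t^{i-1})\|_{L^2}=\mathcal O(\alpha^2)$. For $\rho_t=\|\hat w_t^i-f_i(w_t^{i-1})\|$, it follows that
$$
\|\rho_t\|_{L^2}\le\mathcal O(\alpha^2)+\mathcal L_f\|\ell_t\|_{L^2}/\sqrt b=\mathcal O(\alpha^2).
$$

*The residual.* We have $f_i(w_t^{i-1})\in\mathcal U_i$ and $\|r_t^i\|\le\alpha$. The Frank-Wolfe guarantee thus gives
$$
\|\tilde r\|^2\le(\alpha+\rho_t)^2+4D^2\alpha^3\le(\alpha+\rho_t+2D^2\alpha^2)^2 .
$$
Hence $\|\tilde r-r_{t+1}^i\|\le\rho_t+2D^2\alpha^2$, and
$$
w_t^i-f_i(w_t^{i-1})=r_{t+1}^i-r_t^i+\zeta_t,\qquad \|\zeta_t\|\le2\rho_t+2D^2\alpha^2. \tag{9}
$$

*The tracking error.* Let $e_t=u_t^i-f_i(u_t^{i-1})$. By (3) and (9),
$$
e_{t+1}=(1-\alpha)e_t+\alpha(r_{t+1}^i-r_t^i+\zeta_t)+H_t,\qquad
\|H_t\|=\mathcal O(\alpha\min\{\ell_t,\ell_t^2\}).
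$$
By (8), either $\ell_t\le2C_{i-1}\alpha$ or $\ell_t\le2R_t^{i-1}$. Therefore $\|H_t\|_{L^2}=\mathcal O(\alpha^3)$. The shifted error $e_t'=e_t-\alpha r_t^i$ satisfies
$$
e_{t+1}'=(1-\alpha)e_t'-\alpha^2r_t^i+\alpha\zeta_t+H_t .
$$
The last three terms have $L^2$ norm $\mathcal O(\alpha^3)$, and $\|e_1'\|_{L^2}\le\sigma\alpha^2$. Thus $e_t'$ and $e_t$ both have $L^2$ norm $\mathcal O(\alpha^2)$.

Claim (7) now follows from $\|u_t^i-\Phi_i(x_t)\|\le\|e_t\|+L_f\|u_t^{i-1}-\Phi_{i-1}(x_t)\|$. Claim (8) follows from
$$
\|w_t^i-u_t^i\|\le2\alpha+\|\zeta_t\|+L_f\ell_t+\|e_t\|. \qquad ∎
$$

## C Proofs of the Lower Bounds (Theorems 3 and 4)

Notation in this appendix is local. We build a random instance at a large integer scale $P\ge2$, and rescale it at the end.

### C.1 The Instance

Let $M=256P^6$. The decision variable is $x=(W,y)$, where $W\in\mathbb R^{P^2\times M}$ carries the Frobenius norm and $y\in\mathbb C\cong\mathbb R^2$. The set $\mathcal X$ is one of
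$$
\begin{aligned}
\mathcal X_{\rm FG}&=\{W\ge0:\ \|W\|\le4P\}\times\{|y|\le2P\},\\
\mathcal X_{\rm GM}&=\{W\ge0:\ \text{every row sum is at most }4\}\times\{|y|\le2P\}.
\end{aligned}
$$
Note that $\mathcal X_{\rm GM}\subset\mathcal X_{\rm FG}\subset\{\|x\|<5P\}$.

**Inner layer.** The sample $\xi$ is uniform on $\{1,\dots,100P^2\}$. Fix a finite smooth partition of unity $(\rho_\nu)$ on a neighborhood of $\mathcal X$, with supports of diameter at most $1/2$. Let $Q$ be the number of pairs $(\nu,\xi)$. Draw independent vectors $g_{\nu,\xi}$, called *tags*, uniformly from the unit sphere of $\mathbb R^{Q+1}$. With $e_\xi$ a standard basis vector, define
$$
f_1(x;\xi)=\Big(x,\ \frac{\|x\|^2}{2P},\ Pe_\xi,\ \kappa\sum_\nu\rho_\nu(x)g_{\nu,\xi}\Big),\qquad
\mathcal U_1=\operatorname{conv}\{f_1(x;\xi):x\in\mathcal X,\ \xi\}.
$$
Choose $\kappa>0$ so small that, for all tags, the last block and its first two derivatives have norm at most $1/P$ on $\mathcal X$. The ILMO returns $f_1(x;\xi)$ for the lexicographically first minimizing pair $(x,\xi)$. We write an input of the outer layer as $u=(x,r,n,\omega)$, following these four blocks.

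**Outer layer.** Independently of the tags, draw independent uniform indices $J_1,\dots,J_{P^2}\in\{1,\dots,M\}$. The hidden coordinates are $s_j=W_{j,J_j}$. Let
$$
\phi(s)=\begin{cases}0,&s\le1,\\ \sin^2(s-1),&1\le s\le1+\pi/2,\\ 1,&s\ge1+\pi/2,\end{cases}
\qquad \psi=(\phi')^2=4\phi(1-\phi).
$$
Both functions are $C^1$ and piecewise smooth, with $\phi'\ge0$, $|\phi''|\le2$, $|\psi'|\le4\phi'$ and $|\psi''|\le8$. Define
$$
m=\sum_j\phi(s_j),\qquad k=\sum_j\psi(s_j),\qquad
c=Pe^{(\mathrm im-k)/P},\qquad h=\sqrt{|y-c|^2+(1+k)^2}.
$$
Here $m$ counts the coordinates that have been raised, and $k$ measures those in transition. The point $c$ is the clock, and $h$ pulls $y$ toward it. The *gates* are
$$
q_j=\sum_{l<j}\big(1-\phi(s_l)\big)+(h-1)+\Big(r-\frac{\|x\|^2}{2P}\Big)^2+\|n\|^2 . \tag{10}
$$
All four terms are nonnegative.

Fix smooth functions $\chi$ and $\mu$ on $\mathbb R$ such that

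- $\chi=1$ on $(-\infty,1/8]$ and $\chi=0$ on $[1/4,\infty)$;
- $\mu'=-1$ on $(-\infty,3/2]$ and $\mu=0$ on $[1+\pi/4,\infty)$.

For a constant $\theta\in(0,10^{-3}]$ chosen below, set
$$
f_2=-m+\frac h{18}+\theta\,\Gamma,\qquad \Gamma=\sum_j\chi(q_j)\mu(s_j).
$$
The $j$th term of $\Gamma$ vanishes outside the closed set $E_j=\{q_j\le1/4,\ s_j\le1+\pi/4\}$. On $E_j$ we have $1-\phi(s_j)\ge1/2$, so $q_l\ge1/2$ for all $l>j$. Hence the sets $E_j$ are pairwise disjoint.

### C.2 Regularity and Non-Stationarity

**Lemma 3.** On the open convex set $\{u:\|x\|<5P,\ W>-1\text{ entrywise}\}\supset\mathcal U_1$, we have $\|\nabla\Gamma\|=\mathcal O(1)$ and $\|\nabla f_2\|=\mathcal O(P)$, and $\nabla f_2$ is $\mathcal O(1)$-Lipschitz. All these constants are absolute. Moreover,
$$
|\partial_{s_j}h|\le9\phi'(s_j). \tag{11}
$$

*Proof.* We have $|\partial_{s_j}c|\le\phi'(s_j)+|\psi'(s_j)|\le5\phi'(s_j)$ and $|\partial_{s_j}k|\le4\phi'(s_j)$. This gives (11). Also, $\|\nabla m\|=\sqrt k\le P$.

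All the functions are $C^1$, and smooth outside finitely many hyperplanes. It therefore suffices to bound second derivatives along unit directions where they exist. Along such a direction,
$$
|m''|\le2,\qquad |k''|\le8,\qquad |c''|\le10+25(k/P)e^{-k/P}\le20 .
$$
Write $h=\|A\|$ with $A=(y-c,1+k)$. Then $\|A'\|\le1+9\sqrt k$ and $\|A''\|\le28$. Since $h\ge1+k$,
$$
|h''|\le\frac{\|A'\|^2}{h}+\|A''\|\le\frac{(1+9\sqrt k)^2}{1+k}+28\le110 .
$$

On $E_j$, we have $k\le1/4$, $|r-\|x\|^2/(2P)|\le1/2$ and $\|n\|\le1/2$. Together with $\|x\|<5P$, these bound the first two derivatives of $q_j$ by absolute constants. The function $\mu$ and its first two derivatives are bounded on $(-1,\infty)$. Near any point, at most one term of $\Gamma$ is nonzero. The claims follow. ∎

The Jacobians of $f_1(\cdot;\xi)$ have norm at most $7$. By Lemma 3, we can fix an absolute constant $\theta\in(0,10^{-3}]$ such that
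$$
\theta\,\|\nabla(\Gamma\circ f_1)\|\le10^{-3}\quad\text{on }\mathcal X. \tag{12}
$$
At the mean $f_1(x)$, the last two terms of (10) equal $0$ and $1/100$. Thus $F=f_2\circ f_1$ depends only on $(s,y)$, and it depends on $y$ only through $h$.

**Lemma 4.** Suppose $x\in\mathcal X$ has $s_{P^2}\le1$. If $\mathcal X=\mathcal X_{\rm FG}$, then $\mathcal F(x)\ge\theta P$. If $\mathcal X=\mathcal X_{\rm GM}$ and $P\ge1/\beta$, then
$$
\mathcal G(x)\ge\gamma_\beta:=\Big(\frac{\beta\theta}{6\beta+2}\Big)^2 .
$$

*Proof.* Put $a_j=\max\{0,-\partial_{s_j}F(x)\}$. By (11) and (12), $a_j\le2$. Also, $a_j=0$ whenever $s_j\ge3$. We first show that one of the following holds:

- **(a)** $\|a\|\ge\theta$;
- **(b)** $\nabla_yF=\lambda d$, where $d=(y-c)/|y-c|$ and $\theta\le\lambda\le1$.

By (11), $\partial_{s_j}(-m+h/18)\le-\phi'(s_j)/2$. There are three cases.

*Case 1: $k\ge1/100$.* By (12), $\|a\|\ge\sqrt k/2-10^{-3}\ge\theta$, so (a) holds.

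*Case 2: $k<1/100$ and $|y-c|\ge1/4$.* The vector $\nabla_yF$ is a real multiple of $d$. The term $h/18$ contributes the coefficient $|y-c|/(18h)$, which lies in $[1/80,1/18]$. By (12), (b) holds.

*Case 3: $k<1/100$ and $|y-c|<1/4$.* Then $h<1.05$. Let $j$ be the first index with $\phi(s_j)\le1/2$, which exists because $s_{P^2}\le1$. For $l<j$, we have $1-\phi(s_l)\le\psi(s_l)/2$. Hence, at $f_1(x)$,
$$
q_j<0.005+0.05+0.01<1/8 .
$$
Similarly, $\phi(s_j)\le\psi(s_j)/2<1/200$, so $s_j<3/2$. Near $x$, therefore, $\Gamma\circ f_1=\mu(s_j)$. It follows that $\partial_{s_j}F\le-\theta$, and (a) holds.

Both criteria are sums of nonnegative contributions from the factors of $\mathcal X$, so we may treat $W$ and $y$ separately.

Suppose (b) holds. Since $|c|\le P$, the disc $\{|y|\le2P\}$ contains $c-Pd$. By convexity, it contains $y-td$ for all $0\le t\le P$. This gives $\mathcal F(x)\ge\theta P$. If $P\ge1/\beta$, the gradient step in $y$ is feasible, so $\mathcal G(x)\ge\theta^2\ge\gamma_\beta$.

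Suppose (a) holds. On $\mathcal X_{\rm FG}$,
$$
\mathcal F(x)\ge4P\|a\|-\sum_ja_js_j\ge4P\|a\|-3\|a\|_1\ge P\|a\|\ge\theta P .
$$
On $\mathcal X_{\rm GM}$, the projection acts row by row. Take a row with $a_j>0$, and let $d_j$ be the distance it moves in the projected gradient step. Its new hidden coordinate is at most $3+d_j$. The row's feasible set has diameter less than $6$. Testing the optimality condition of the projection at the vertex $4e_{J_j}$ gives $a_j(1-d_j)\le6\beta d_j$. Hence $d_j\ge a_j/(6\beta+2)$, and $\mathcal G(x)\ge\gamma_\beta$. ∎

### C.3 What an Algorithm Can Query

Consider an algorithm that makes $N\le P^4$ calls. We strengthen it by letting it choose $\xi$. An *atom* is a pair $(x,\xi)$ with $x\in\mathcal X$ that is either queried at level 1 or selected by the ILMO. Each call creates at most one atom.

**Lemma 5.** Almost surely, every level-2 query $u\in\mathcal U_1$ is a convex combination
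$$
u=\sum_l\lambda_lf_1(x_l;\xi_l) \tag{13}
$$
in which each $(x_l,\xi_l)$ has an earlier atom $(x_l',\xi_l)$ with $\|x_l-x_l'\|\le1/2$.

*Proof.* Fix the indices $J_j$ and the algorithm's random seed. Put $I(x,\xi)=\{(\nu,\xi):\rho_\nu(x)>0\}$. The value and Jacobian of $f_1(\cdot;\xi)$ at $x$ involve only the tags in $I(x,\xi)$, because $\rho_\nu(x)=0$ implies $\nabla\rho_\nu(x)=0$.

For a set $S$ of tag indices, let $Z_S$ be the compact set of pairs $(x,\xi)$ with $x\in\mathcal X$ and $I(x,\xi)\subset S$. Let $V_S=\operatorname{conv}f_1(Z_S)$. Define the *$S$-run* by running the algorithm with three changes:

- the ILMO minimizes over $Z_S$, with the same tie-breaking rule;
- level-2 queries outside $V_S$ receive "undefined";
- the run stops if a call would require an atom outside $Z_S$.

This run depends only on the tags in $S$.

Almost surely, the $Q$ tags are linearly independent. Conditionally on the tags in $S$, a fixed vector of $\mathbb R^{Q+1}$ outside their span is almost surely outside the span of all $Q$ tags. There are finitely many sets $S$ and finitely many queries. So, almost surely, every level-2 query of every $S$-run that lies in $\mathcal U_1$ has its last block in the span of the tags in $S$.

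Write such a query as a convex combination of values of $f_1$. The coefficients of the tags outside $S$ vanish by linear independence. Since they are sums of nonnegative terms, every pair with positive weight lies in $Z_S$. The query therefore belongs to $V_S$.

Now let $S_t$ be the union of the sets $I(x,\xi)$ over the atoms created before call $t$ in the true run. We claim that call $t$, if it is a level-2 query in $\mathcal U_1$, lies in $V_{S_t}$. Assume this for the earlier calls. Then all earlier level-2 replies agree with those of the $S_t$-run. The other replies agree too, because all earlier atoms lie in $Z_{S_t}$. Thus call $t$ is also a query of the $S_t$-run, and the claim follows.

Finally, each $(x,\xi)\in Z_{S_t}$ shares a tag index with an earlier atom. That atom has the same $\xi$, and the two points lie in the support of the same $\rho_\nu$. ∎

For algorithms that query only convex combinations of earlier replies, Lemma 5 is immediate and the tags can be omitted.

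Next we control what is learned about the indices $J_j$. Let $f_2^{[t]}$ and $q_j^{[t]}$ be obtained by substituting $s_l=0$ for all $l>t$. They depend only on $J_1,\dots,J_t$.

The *ideal run* keeps a counter $t$, initially $0$. On a level-2 query $u\in\mathcal U_1$, if $t<P^2$ and $q_{t+1}^{[t]}(u)\le1/4$, we say that *gate $t+1$ opens* and increase $t$ by one. The query is then answered using $f_2^{[t]}$, with the current counter. All other calls are answered as in the true run.

The *points* of this run are the $x$-parts of its atoms, the $x$-parts of its level-2 queries in $\mathcal U_1$, and its output. A point is *lucky* if $s_j\ge1/2$ for some $j>t$, where $t$ is the counter just before the point is produced.

**Lemma 6.** With probability at least $1/2$, the ideal run has no lucky point. In that case it coincides with the true run.

*Proof.* Condition on the tags and the algorithm's seed. Given the ideal history with counter $t$, the indices $J_j$ with $j>t$ are still uniform, and the next point is determined. This point lies in $\mathcal X$, so $W$ has at most $64P^2$ entries of size at least $1/2$. It is therefore lucky with probability at most $64P^2/M$. There are at most $N+1\le2P^4$ points, and a union bound proves the first claim.

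Consider a level-2 query in $\mathcal U_1$ that is not lucky, with prior counter $t$. Near this query, setting any of the coordinates $s_j$ with $j>t$ to zero leaves $m$, $k$, $h$ and all gates unchanged. The terms of $\Gamma$ with $j\ge t+2$ vanish nearby, since $q_j\ge1$. The term $t+1$ also vanishes nearby unless its gate opens, in which case the ideal reply retains it. So the true and ideal replies agree. ∎

### C.4 Counting Atoms

**Lemma 7.** Suppose that no point is lucky and that the conclusion of Lemma 5 holds. If all $P^2$ gates open, there are at least $P^{7/2}/116$ atoms when $\mathcal X=\mathcal X_{\rm FG}$, and at least $P^4/3$ atoms when $\mathcal X=\mathcal X_{\rm GM}$.

*Proof.* Consider the query that opens gate $j$. Denote its $x$-part by $x^{(j)}$, and take its representation (13). We draw four consequences from $q_j\le1/4$.

First, $\phi(s_l)\ge3/4$ for $l<j$. As the point is not lucky,
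$$
s_l(x^{(j)})>2\quad(l<j),\qquad s_l(x^{(j)})<1/2\quad(l\ge j). \tag{14}
$$

Second, $|m-(j-1)|\le1/4$. The bound $h\le5/4$ gives $k\le1/4$ and $|y-c|\le3/4$. The map $z\mapsto Pe^{z/P}$ is 1-Lipschitz on $\operatorname{Re}z\le0$, so
$$
\big|y^{(j)}-Pe^{\mathrm i(j-1)/P}\big|\le2. \tag{15}
$$

Third, the second block of (13) gives
$$
\sum_l\lambda_l\|x_l-x^{(j)}\|^2=2Pr-\|x^{(j)}\|^2\le P. \tag{16}
$$

Fourth, $\|n\|\le1/2$, and $n_\xi/P$ is the total weight of sample $\xi$ in (13). By the Cauchy-Schwarz inequality,
$$
\text{terms of total weight at least }\lambda\text{ involve at least }4\lambda^2P^2\text{ distinct samples }\xi. \tag{17}
$$
By Lemma 5, these distinct samples correspond to distinct earlier atoms.

*Frank-Wolfe gap.* By (16) and Markov's inequality, the terms with $\|x_l-x^{(j)}\|\le2\sqrt P$ have total weight at least $3/4$. By (17), the ball of radius $3\sqrt P$ around $x^{(j)}$ contains at least $2P^2$ atoms.

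Suppose that the balls for $j$ and $j'$ share an atom. Then $\|x^{(j)}-x^{(j')}\|\le6\sqrt P$. By (14), $\frac94|j-j'|\le36P$, so $|j-j'|\le16P$. By (15) and the comparison between arcs and chords,
$$
\operatorname{dist}(j-j',\,2\pi P\mathbb Z)\le\frac\pi2\big(6\sqrt P+4\big)\le16\sqrt P .
$$
The multiple of $2\pi P$ nearest to $j-j'$ is one of seven. Each atom therefore lies in at most $7(32\sqrt P+1)\le231\sqrt P$ balls. The number of atoms is at least
$$
\frac{P^2\cdot2P^2}{231\sqrt P}\ge\frac{P^{7/2}}{116}.
$$

*Gradient mapping.* Let $j\ge2$. Every point of $\mathcal X_{\rm GM}$ has $s_{j-1}\le4$, whereas $s_{j-1}(x^{(j)})>2$. So the terms of (13) with $s_{j-1}(x_l)\ge1$ have total weight at least $1/3$. By (17), at least $4P^2/9$ earlier atoms have $s_{j-1}\ge1/2$.

None of these atoms is lucky, so each was created after gate $j-1$ opened and before gate $j$ opened. These time intervals are disjoint for different $j$. The number of atoms is at least $\frac49P^2(P^2-1)\ge P^4/3$. ∎

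### C.5 Completing the Proofs

Suppose $N$ is smaller than the relevant bound in Lemma 7. By Lemmas 5–7, with probability at least $1/2$ the last gate stays closed and the output is not lucky. The output then has $s_{P^2}<1/2$, so Lemma 4 applies to it.

Now rescale the instance:
$$
\tilde{\mathcal X}=\mathcal X/P,\qquad \tilde{\mathcal U}_1=\mathcal U_1/P,\qquad
\tilde f_1(x;\xi)=f_1(Px;\xi)/P,\qquad \tilde f_2(u)=f_2(Pu)/P^2 .
$$
Oracle calls for the two instances correspond one to one. Before rescaling, $\mathcal X$ and $\mathcal U_1$ have diameter $\mathcal O(P)$, and every sampled Jacobian of $f_1$ is bounded by $7$ and is $\mathcal O(1/P)$-Lipschitz. Together with Lemma 3, this shows that the rescaled instance satisfies Assumptions 1–4 with absolute constants.

Rescaling divides both criteria by $P^2$. Averaging over the instance and the algorithm's seed, we obtain
$$
\mathbb E\mathcal F\ge\frac{\theta}{2P}\quad\text{if }N<\frac{P^{7/2}}{116},\qquad\qquad
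\mathbb E\mathcal G\ge\frac{\gamma_\beta}{2P^2}\quad\text{if }N<\frac{P^4}{3},
$$
on the respective decision sets. In each case, some fixed instance attains at least this average. Taking $P=\lfloor\theta/(3\epsilon)\rfloor$ proves Theorem 3. Taking $P=\lfloor\sqrt{\gamma_\beta/(3\epsilon)}\rfloor$ proves Theorem 4. ∎

## D Proof of the Gradient Mapping Upper Bounds (Theorem 5)

Let $\delta\in(0,1]$, $T=\lceil\delta^{-2}\rceil$ and $\eta=\min\{1,\beta/(2L_F)\}$. As in PMVR-v2, obtain $z_t$ by $T$ Frank-Wolfe steps on
$$
\min_{z\in\mathcal X}\ \langle v_t,z-x_t\rangle+\frac\beta2\|z-x_t\|^2,
$$
and set $x_{t+1}=x_t+\eta(z_t-x_t)$. For any vector $v_t$, the descent argument of Jiang et al. (2024, Appendix C) gives
$$
\mathcal G(x_t)\le\frac{4\beta}{\eta}\big(F(x_t)-F(x_{t+1})\big)+\frac{8\beta^2D^2}{T}
+10\|v_t-\nabla F(x_t)\|^2-\frac{\beta^2}{2}\|z_t-x_t\|^2. \tag{18}
$$
That argument uses only the smoothness of $F$ on $\mathcal X$. The method makes $T^2$ LMO calls and returns $x_\tau$ for a uniform $\tau$.

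**(i)** Obtain $\mathbf u_t$ by a forward pass from $x_t$ with batch size $T$. Let $v_t$ be the average of $T$ fresh samples of $G(\mathbf u_t;\xi)$. Section B.1 and (5) give $\mathbb E\|v_t-\nabla F(x_t)\|^2=\mathcal O(\delta^2)$. Averaging (18) yields $\mathbb E\mathcal G(x_\tau)=\mathcal O(\delta^2)$, with $\mathcal O(\delta^{-4})$ SFO calls.

**(ii)** Use $b=\lceil A/\delta\rceil$ in (2), for a constant $A\ge1$ chosen below. Set $u_t^0=x_t$, and let $a_t^i$ be the STORM estimate of $f_i$ along $(u_t^{i-1})$. Obtain $u_t^i$ by $T$ Frank-Wolfe steps on $\min_{u\in\mathcal U_i}\|u-a_t^i\|^2$, started at any ILMO output. Then
$$
\|u_t^i-f_i(u_t^{i-1})\|\le2\|a_t^i-f_i(u_t^{i-1})\|+2D\delta. \tag{19}
$$
Let $v_t$ be the STORM estimate of $G$ along $(\mathbf u_t)$.

For a sequence $Z$, write $[Z]^2=T^{-1}\sum_{t\le T}\mathbb E\|Z_t\|^2$. Let $\Delta Z$ denote its increments for $t<T$. Unrolling and summing (4) gives $[e]=\mathcal O(\delta+A^{-1/2}[\Delta p])$. Induction on $i$, using (19) and (6), then gives
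$$
[u^i-\Phi_i(x)]=\mathcal O\big(\delta+A^{-1/2}[\Delta x]\big),\qquad
[\Delta u^i]=\mathcal O\big(\delta+[\Delta x]\big).
$$
Applying the same estimate to $G$, and using (5) and $[\Delta x]\le[z-x]$, we obtain
$$
[v-\nabla F(x)]^2=\mathcal O\big(\delta^2+A^{-1}[z-x]^2\big).
$$
The hidden constants do not depend on $A$. For a sufficiently large constant $A$, the last term of (18) absorbs the term $A^{-1}[z-x]^2$. Hence $\mathbb E\mathcal G(x_\tau)=\mathcal O(\delta^2)$, with $\mathcal O(\delta^{-3})$ SFO calls and $\mathcal O(\delta^{-4})$ ILMO calls.

In both parts, a suitable $\delta=\Theta(\sqrt\epsilon)$ completes the proof. ∎
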